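\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Analysis of Optimistic Algorithms for Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The non-linearity of a logistic bandit is measured by a constant $\kappa$ that can be exponential in the norm of the parameter. Faury, Abeille, Calauz\`enes and Fercoq (2020) showed that an optimistic algorithm has regret $\tilde O(d\sqrt T+\kappa d^2)$, so that $\kappa$ does not affect the leading term. We give a short, elementary proof of their theorem, for the same algorithm, with the same constants and for every value of the regularizer. We obtain their self-normalized Bernstein inequality without the method of mixtures, by maximizing a quadratic over a ball. We then sum the exploration bonuses using weights chosen in hindsight. This second step also shows that the growing list of constraints maintained by their algorithm can be deleted at no cost in the bound.
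\end{abstract}

\maketitle

\section*{Introduction}

In a logistic bandit, an agent repeatedly picks a vector in $\mathbb R^d$ and receives a binary reward whose log-odds are an unknown linear function of that vector. The first regret bound for this model, due to \citet{filippi}, is $\tilde O(\kappa d\sqrt T)$. Here $1/\kappa$ is the smallest slope of the sigmoid that the agent may encounter.

\head{The theorem.}
\citet{faury} introduced the algorithm Logistic-UCB-2 and proved that its regret is $O(d\sqrt T\log T+\kappa d^2\log^2T)$. This is their Theorem~3, and it is the result we reprove. Their argument has two difficult parts. One is a tail-inequality for a vector martingale normalized by its conditional variance. The other is the summation of bonuses built from a Hessian that is re-evaluated at every round.

\head{Later work.}
The same rate, and finer instance-dependent ones, have since been obtained by changing the algorithm. \citet{abeille} replace the bonus by a search for an optimistic parameter, and take the tail-inequality as an input. \citet{ecolog} use an online estimator. \citet{lee} use likelihood-ratio confidence sets derived by a PAC-Bayesian argument. The tail-inequality has also been revisited many times; the closest work to ours is \citet{janz}. We compare these proofs in Section~\ref{sec:tail}.

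\head{Contributions.}
\textbf{1)} We prove the tail-inequality by a one-step calculation with a constrained maximum (Theorem~\ref{thm:tail}). It uses no prior, change of measure, covering or stitching. \textbf{2)} We show that the bonuses can be summed along \emph{any} sequence of estimators taken from the confidence sets (Lemma~\ref{lem:sum}). \textbf{3)} We deduce the regret bound with its original constants, both for Logistic-UCB-2 and for a simpler variant (Theorem~\ref{thm:main}). The only probabilistic result we quote is Ville's inequality.

\section{Preliminaries}

\head{Notations.}
We write $\norm{x}$ for the Euclidean norm and $\norm{x}_{\mathbf M}^2=x^\top\mathbf Mx$. Symmetric matrices are compared in the semi-definite order $\succeq$. The sigmoid $\mu(z)=(1+e^{-z})^{-1}$ satisfies, with $y=1-2\mu$,
\begin{equation}\label{eq:sigmoid}
\dot\mu=\mu(1-\mu)\le L:=\tfrac14,\qquad |\ddot\mu|=\tfrac14|y|(1-y^2)\le\tfrac18 .
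\end{equation}

\subsection{Setting}
The model and the algorithms are those of \citet{faury}. At round $t$ the agent is offered a set $\cX_t\subset\mathbb R^d$, plays $x_t\in\cX_t$ and observes $r_{t+1}\in\{0,1\}$. Let $\cF_t$ be generated by any prior information and by $x_1,r_2,\dots,r_t,x_t$. The rewards satisfy $\mathbb P(r_{t+1}=1\mid\cF_t)=\mu(x_t^\top\theta_*)$. If $x_*^t$ maximizes $x^\top\theta_*$ over $\cX_t$, the regret is
\[
R_T=\sum_{t=1}^T\big(\mu(\theta_*^\top x_*^t)-\mu(\theta_*^\top x_t)\big).
\]

\begin{ass}
The parameter $\theta_*$ lies in a known compact set $\Theta$. We put $S=\max_{\theta\in\Theta}\norm\theta$.
\end{ass}
\begin{ass}
Every arm in $\cX=\bigcup_t\cX_t$ has norm at most $1$.
\end{ass}

Throughout, $\lambda>0$ and $\delta\in(0,1]$ are arbitrary, and
\[
\kappa=\sup_{x\in\cX,\,\theta\in\Theta}\frac1{\dot\mu(x^\top\theta)},\qquad A=1+2S,\qquad
P_T(c)=2d\max\Big(1,\frac c\lambda\Big)\log\Big(1+\frac{cT}{d\lambda}\Big).
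\]

\subsection{Optimistic algorithms}
Given an estimator $\theta_t$ and a bonus $b_t$, the optimistic rule plays a maximizer of $\mu(x^\top\theta_t)+b_t(x)$ over $\cX_t$. As usual, maxima over $\cX_t$ are assumed to be attained. Suppose that $|\mu(x^\top\theta_*)-\mu(x^\top\theta_t)|\le b_t(x)$ for all $t$ and all $x\in\cX_t$. Then
\[
\mu(\theta_*^\top x_*^t)\le\mu(\theta_t^\top x_*^t)+b_t(x_*^t)\le\mu(\theta_t^\top x_t)+b_t(x_t)\le\mu(\theta_*^\top x_t)+2b_t(x_t),
\]
and therefore
\begin{equation}\label{eq:optimism}
R_T\le2\sum_{t=1}^Tb_t(x_t).
\end{equation}

\subsection{Maximum likelihood estimate}
Define
\[
g_t(\theta)=\lambda\theta+\sum_{s<t}\mu(x_s^\top\theta)x_s,\qquad
\bH_t(\theta)=\lambda\bI+\sum_{s<t}\dot\mu(x_s^\top\theta)x_sx_s^\top,\qquad
\bV_t=\kappa\lambda\bI+\sum_{s<t}x_sx_s^\top.
\]
Let $\hat\theta_t\in\mathbb R^d$ maximize the log-likelihood of the first $t-1$ rewards minus $\frac\lambda2\norm\theta^2$. We only use its first-order condition, $g_t(\hat\theta_t)=\sum_{s<t}r_{s+1}x_s$.

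\section{Challenges and contributions}

\head{Maximizing instead of mixing.}
Let $S_t$ be a martingale with regularized conditional variance $\bH_t$. For a fixed small vector $\xi$, the exponential of $\xi^\top S_t-\norm\xi_{\bH_t}^2$ is a supermartingale. The useful $\xi$, however, depends on the data. The method of mixtures \citep{pena,abbasi} handles this by integrating over $\xi$ and comparing the integral with a maximum. In the Bernstein setting $\xi$ is confined to a ball, and that comparison takes up most of the original proof. We work with the maximum directly. One step raises its expected exponential by at most the factor by which $\sqrt{\det\bH_t}$ grows.

\head{Choosing the weights in hindsight.}
The elliptical potential lemma needs a matrix in which each past arm keeps a fixed weight. In $\bH_t(\theta_t)$, the weight $\dot\mu(x_s^\top\theta_t)$ of $x_s$ changes with $t$. \citet{faury} fix a lower bound on this weight at round $s$ and force all later estimators to respect it, which adds one constraint per round. But the potential lemma is deterministic, so its weights may depend on the future. We give $x_s$ the smallest weight it ever receives. The required matrix inequality then holds by definition, and the loss is of second order because $\bV_t$ is increasing.

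\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.6cm}||p{6.3cm}|p{4.7cm}|}
\hline
\textbf{Step}&\textbf{\citet{faury}}&\textbf{This paper}\\\hline
Tail-inequality&Two truncated Gaussians, Laplace's method, a ratio of normalizing constants&Optimality condition for a quadratic on a ball\\\hline
Slopes of $\mu$&Integration of a differential inequality&Mean value theorem\\\hline
Sum of bonuses&Admissible log-odds and an auxiliary sequence of parameters&A minimum over later rounds\\\hline
\end{tabular}
\medskip
\caption{The steps in which the two proofs differ.}
\label{tab:steps}
\end{table}

\head{Outline.}
We keep the original plan: a confidence set and a prediction bound (Section~\ref{sec:prediction}), then a weighted elliptical potential (Section~\ref{sec:algos}). The estimates in Lemmas~\ref{lem:conf}--\ref{lem:pred} are due to \citet{faury}, and we reprove them. Table~\ref{tab:steps} lists what changes. The appendix contains the complete proofs.

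\section{Prediction guarantees}\label{sec:prediction}

\subsection{Tail-inequality for self-normalized martingales}\label{sec:tail}

\begin{thm}\label{thm:tail}
Let $(\cF_t)_{t\ge1}$ be any filtration. Let $x_t\in\mathbb R^d$ be $\cF_t$-measurable with $\norm{x_t}\le1$. Let $\varepsilon_{t+1}$ be $\cF_{t+1}$-measurable with $|\varepsilon_{t+1}|\le1$ and $\mathbb E[\varepsilon_{t+1}\mid\cF_t]=0$. Put
\[
\sigma_t^2=\mathbb E[\varepsilon_{t+1}^2\mid\cF_t],\qquad S_t=\sum_{s<t}\varepsilon_{s+1}x_s,\qquad \bH_t=\lambda\bI+\sum_{s<t}\sigma_s^2x_sx_s^\top.
\]
With probability at least $1-\delta$, for all $t\ge1$,
\[
\norm{S_t}_{\bH_t^{-1}}<\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{\det(\bH_t/\lambda)^{1/2}}\delta .
\]
\end{thm}

\begin{proof}[Sketch of proof]
The process $\det(\bH_t/\lambda)^{-1/2}\max_{\norm\xi\le1/2}\exp(\xi^\top S_t-\norm\xi_{\bH_t}^2)$ is a supermartingale. See Appendix~\ref{app:tail}.
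\end{proof}

\head{Comparison to prior work.}
Theorem~1 of \citet{faury} is the same bound with an extra term $2d\log(2)/\sqrt\lambda$. \citet{ziemann} and \citet{chugg} obtain related bounds from the PAC-Bayesian inequality, using uniform laws on ellipsoids. \citet{akhavan} remove the explicit dimension by a spectral truncation that takes the original inequality as an input. \citet{metelli} combine stitching with a recursion for the normalized martingale, in the style of \citet{dani}. \citet{martinez} give a short argument from an inequality of Pinelis, but normalize by the unweighted design matrix.

\citet{janz} proves a sharper and more general Bennett inequality, from which Theorem~\ref{thm:tail} follows. Our contribution here is thus the proof and not the statement. His supermartingale is also the exponential of a potential divided by $\det(\bH_t/\lambda)^{1/2}$. He verifies it for infinitesimal increments, and extends this to bounded ones by a scalar inequality for the Bennett function and convexity along an interpolation of covariances. Our potential is a constrained maximum, which lets us treat a whole increment at once.

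The maximizer in our proof uses $\bH_{t+1}$ but not $\varepsilon_{t+1}$. This device comes from the forecaster of \citet{vovk} and \citet{azoury}, and the stability estimate for it is standard in online convex optimization \citep{hazan}. The link between such estimates and martingale tails is developed by \citet{rakhlin} and, for self-normalized martingales, by \citet{chen}.

\subsection{The confidence set}
As in \citet{faury}, let
\begin{gather*}
\cC_t=\Big\{\theta\in\Theta:\ \norm{g_t(\theta)-g_t(\hat\theta_t)}_{\bH_t^{-1}(\theta)}\le\gamma_t\Big\},\\
\gamma_t=\sqrt\lambda\Big(S+\frac12\Big)+\frac2{\sqrt\lambda}\log\bigg(\frac{2^d}\delta\Big(1+\frac{Lt}{d\lambda}\Big)^{d/2}\bigg).
\end{gather*}
The factor $2^d$ is not needed. We keep it so that the algorithms are unchanged.

\begin{lemma}\label{lem:conf}
The event $E_\delta=\{\theta_*\in\cC_t\text{ for all }t\ge1\}$ has probability at least $1-\delta$.
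\end{lemma}

This is Theorem~\ref{thm:tail} applied to the centered rewards (Appendix~\ref{app:conf}). Everything that follows is deterministic. First, the confidence set has small diameter in two norms (Appendix~\ref{app:diam}).

\begin{lemma}\label{lem:diam}
For all $\theta,\theta'\in\cC_t$,
\[
\norm{\theta-\theta'}_{\bH_t(\theta)}\le2A\gamma_t\qquad\text{and}\qquad\norm{\theta-\theta'}_{\bV_t}\le2\sqrt{A\kappa}\,\gamma_t .
\]
\end{lemma}

\subsection{Prediction error bounds}
After substituting their constant $M=1/4$, the two bonuses of \citet{faury} read
\begin{align*}
b_{t,1}(x)&=2L\sqrt{A\kappa}\,\gamma_t\norm x_{\bV_t^{-1}},\\
b_{t,2}(x,\theta)&=2A\gamma_t\,\dot\mu(x^\top\theta)\norm x_{\bH_t^{-1}(\theta)}+A\kappa\gamma_t^2\norm x_{\bV_t^{-1}}^2 .
\end{align*}
Lemma~\ref{lem:diam} and Taylor's formula show that both dominate the prediction error (Appendix~\ref{app:pred}).

\begin{lemma}\label{lem:pred}
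On $E_\delta$, for all $t\ge1$, $\theta\in\cC_t$ and $x\in\cX$,
\[
|\mu(x^\top\theta_*)-\mu(x^\top\theta)|\le\min\big(b_{t,1}(x),\,b_{t,2}(x,\theta)\big).
\]
\end{lemma}

\section{Algorithms and regret bounds}\label{sec:algos}

\subsection{Logistic-UCB-1}
This is the optimistic rule with bonus $b_{t,1}$ and estimator
\begin{equation}\label{eq:proj}
\theta_t^{(1)}\in\operatorname*{argmin}_{\theta\in\Theta}\ \norm{g_t(\theta)-g_t(\hat\theta_t)}_{\bH_t^{-1}(\theta)} .
\end{equation}
Its guarantee, Theorem~2 of \citet{faury}, comes as a by-product (Appendix~\ref{app:regret}).

\begin{thm}[Regret of Logistic-UCB-1]\label{thm:first}
With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le4L\gamma_T\sqrt{A\kappa T\,P_T(1/\kappa)} .
\]
\end{thm}

\subsection{Logistic-UCB-2}
The estimator $\theta_t^{(2)}$ minimizes the objective of \eqref{eq:proj} over the set of admissible log-odds
\[
\cW_t=\Big\{\theta\in\Theta:\ |x_s^\top\theta|\le\max_{\theta'\in\cC_s}|x_s^\top\theta'|\ \text{ for all }s<t\Big\}.
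\]
Logistic-UCB-2 is the optimistic rule with this estimator and the bonus $b_{t,2}(\cdot,\theta_t^{(2)})$.\footnote{We follow the definition of $\cW_t$ in the text and proofs of \citet{faury}; their pseudo-code omits the absolute value inside the maximum. The sets $\cC_s$ and $\cW_t$ can be empty only outside $E_\delta$, and the algorithm may then act arbitrarily.} Our main result is the following. Its last sentence goes beyond the original statement.

\begin{thm}[Regret of Logistic-UCB-2]\label{thm:main}
With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le C_2\gamma_T\sqrt T+C_3\gamma_T^2\kappa,
\]
where
\begin{align*}
C_2&=4A\sqrt{L\,P_T(L)}=(4+8S)\sqrt{2dL\max\big(1,\tfrac L\lambda\big)\log\big(1+\tfrac{LT}{d\lambda}\big)},\\
C_3&=2A(1+\sqrt A)P_T(1/\kappa)=\tfrac d4\max\big(1,\tfrac1{\kappa\lambda}\big)\log\big(1+\tfrac T{\kappa d\lambda}\big)(8+16S)\big(2+2\sqrt{1+2S}\big).
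\end{align*}
In particular, for fixed $S$ and $\delta$ and a horizon $T\ge2$, the choice $\lambda=d\log T$ gives
\[
R_T=O\big(d\sqrt T\log T+\kappa d^2\log^2T\big).
\]
The same bounds hold if $\theta_t^{(2)}$ is replaced by $\theta_t^{(1)}$, or by any estimator that lies in $\cC_t$ on $E_\delta$.
\end{thm}

The proof is in Appendix~\ref{app:regret}. Given \eqref{eq:optimism}, the only real task is to sum the first term of the bonus. The next lemma gives the bound of Lemma~4 of \citet{faury} without assuming $\theta_t\in\cW_t$.

\begin{lemma}\label{lem:sum}
On $E_\delta$, for any $\theta_1\in\cC_1,\dots,\theta_T\in\cC_T$,
\[
\sum_{t=1}^T\dot\mu(x_t^\top\theta_t)\norm{x_t}_{\bH_t^{-1}(\theta_t)}\le\sqrt{LT\,P_T(L)}+\tfrac12\sqrt A\,\kappa\gamma_T\,P_T(1/\kappa).
\]
\end{lemma}

\begin{proof}[Sketch of proof]
Apply the elliptical potential lemma with weights $w_t=\min_{t\le n\le T}\dot\mu(x_t^\top\theta_n)$. All estimators from round $t$ onwards are close to $\theta_*$ in the $\bV_t$-norm, so $w_t$ is close to $\dot\mu(x_t^\top\theta_t)$. See Appendix~\ref{app:sum}.
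\end{proof}

\section{Discussion}

\head{The admissible log-odds.}
\citet{abeille} count the absence of $\cW_t$ among the advantages of optimistic parameter search over bonuses. Theorem~\ref{thm:main} shows that the bonus-based algorithm does not need $\cW_t$ either. In particular, it may use $\hat\theta_t$ itself whenever $\hat\theta_t\in\Theta$. We are not aware of an earlier proof of this fact.

\head{Instance-dependent bounds.}
The leading term of \citet{abeille} can also be recovered, by their self-bounding argument. Include $\theta_*$ in the minimum that defines $w_t$, which leaves Appendix~\ref{app:sum} valid. Since $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$,
\[
\sum_{t\le T}w_t\le\sum_{t\le T}\dot\mu(x_t^\top\theta_*)\le\Sigma_T+R_T,\qquad\text{where }\Sigma_T=\sum_{t\le T}\dot\mu(\theta_*^\top x_*^t).
\]
Using this in place of $\sum_tw_t\le LT$ gives $R_T\le B\sqrt{\Sigma_T+R_T}+C_3\gamma_T^2\kappa$ on $E_\delta$, with $B=4A\gamma_T\sqrt{P_T(L)}$. Hence $R_T\le2B\sqrt{\Sigma_T}+B^2+2C_3\gamma_T^2\kappa$.

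\appendix

\section*{Organization of the appendix}
Appendix~\ref{app:tail} proves the tail-inequality, Appendix~\ref{app:lemmas} proves Lemmas~\ref{lem:conf}--\ref{lem:sum}, and Appendix~\ref{app:regret} deduces the regret bounds. Appendix~\ref{app:useful} recalls the elliptical potential lemma and its proof.

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Let $K=\{\xi\in\mathbb R^d:\norm\xi\le1/2\}$ and
\[
\Psi_t=\max_{\xi\in K}\big(\xi^\top S_t-\norm\xi_{\bH_t}^2\big),\qquad N_t=\frac{e^{\Psi_t}}{\det(\bH_t/\lambda)^{1/2}} .
\]
We show that $(N_t)$ is a supermartingale. Fix $t$ and write $\varepsilon=\varepsilon_{t+1}$. Let $u$ be the unique maximizer over $K$ of
\[
q(\xi)=\xi^\top S_t-\norm\xi_{\bH_{t+1}}^2,
\]
and put $a=u^\top x_t$ and $v=\norm{x_t}_{\bH_{t+1}^{-1}}^2$. All of these are $\cF_t$-measurable, because $\bH_{t+1}$ is.

For $\xi\in K$, optimality of $u$ gives $\nabla q(u)^\top(\xi-u)\le0$, that is, $q(\xi)\le q(u)-\norm{\xi-u}_{\bH_{t+1}}^2$. Since $\Psi_{t+1}=\max_{\xi\in K}(q(\xi)+\varepsilon\,\xi^\top x_t)$, we get
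\[
Y:=\Psi_{t+1}-q(u)\le\max_{\xi\in K}\big(\varepsilon\,\xi^\top x_t-\norm{\xi-u}_{\bH_{t+1}}^2\big)\le\min\Big(\frac12,\ \varepsilon a+\frac{\varepsilon^2v}4\Big).
\]
The bound $1/2$ comes from dropping the quadratic term, and the other bound is the maximum over all of $\mathbb R^d$. In particular $e^Y\le2$. By convexity of the exponential, and since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
e^Y\le e^{\varepsilon a}+e^Y(Y-\varepsilon a)\le1+\varepsilon a+\varepsilon^2(a^2+v/2).
\]
Taking conditional expectations and using $1+z\le e^z$,
\[
\mathbb E[e^{\Psi_{t+1}}\mid\cF_t]\le\exp\big(q(u)+\sigma_t^2a^2\big)\exp\big(\sigma_t^2v/2\big).
\]
Now $\bH_t=\bH_{t+1}-\sigma_t^2x_tx_t^\top$, which bounds both factors:
\[
q(u)+\sigma_t^2a^2=u^\top S_t-\norm u_{\bH_t}^2\le\Psi_t,\qquad
\frac{\det\bH_t}{\det\bH_{t+1}}=1-\sigma_t^2v\le e^{-\sigma_t^2v}.
\]
Hence $\mathbb E[N_{t+1}\mid\cF_t]\le N_t$.

Ville's inequality \citep{ville} states that a non-negative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. As $N_1=1$, with probability at least $1-\delta$ we have $N_t<1/\delta$ for all $t$. Since $\bH_t\succeq\lambda\bI$, the ball $K$ contains every $\xi$ with $\norm\xi_{\bH_t}=\sqrt\lambda/2$. Maximizing over these $\xi$ only,
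\[
\frac{\sqrt\lambda}2\norm{S_t}_{\bH_t^{-1}}-\frac\lambda4\le\Psi_t<\log\frac{\det(\bH_t/\lambda)^{1/2}}\delta .
\]
This is the claim. \qed

\section{Proofs of the confidence, prediction and summation bounds}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
Apply Theorem~\ref{thm:tail} to $\varepsilon_{s+1}=r_{s+1}-\mu(x_s^\top\theta_*)$. Then $\sigma_s^2=\dot\mu(x_s^\top\theta_*)$, so $\bH_t=\bH_t(\theta_*)$. The first-order condition gives $g_t(\hat\theta_t)-g_t(\theta_*)=S_t-\lambda\theta_*$, whence
\[
\norm{g_t(\theta_*)-g_t(\hat\theta_t)}_{\bH_t^{-1}}\le\norm{S_t}_{\bH_t^{-1}}+\sqrt\lambda\,S.
\]
By the AM--GM inequality for the eigenvalues, $\det(\bH_t/\lambda)\le(1+Lt/(d\lambda))^d$. On the event of Theorem~\ref{thm:tail}, the right-hand side above is therefore at most $\gamma_t$ for all $t$. \qed

\subsection{Proof of Lemma~\ref{lem:diam}}\label{app:diam}
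Let $\Delta=\theta-\theta'$, $z_s=x_s^\top\theta$ and $z_s'=x_s^\top\theta'$. By the mean value theorem, $\mu(z_s)-\mu(z_s')=\dot\mu(c_s)(z_s-z_s')$ for some $c_s$ between $z_s$ and $z_s'$. Define $D\ge0$ by
\[
D^2=\Delta^\top\big(g_t(\theta)-g_t(\theta')\big)=\lambda\norm\Delta^2+\sum_{s<t}\dot\mu(c_s)(x_s^\top\Delta)^2 .
\]
Since $\dot\mu$ is unimodal, $\dot\mu(c_s)\ge\min(\dot\mu(z_s),\dot\mu(z_s'))\ge1/\kappa$. Since $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, $\mu$ is increasing and $|z_s-z_s'|\le2S$,
\[
\dot\mu(z_s)\le\dot\mu(c_s)+|\mu(z_s)-\mu(c_s)|\le\dot\mu(c_s)+|\mu(z_s)-\mu(z_s')|\le A\,\dot\mu(c_s).
\]
The same holds for $\dot\mu(z_s')$. Comparing the sums term by term,
\begin{equation}\label{eq:compare}
\norm\Delta_{\bV_t}\le\sqrt\kappa\,D,\qquad\norm\Delta_{\bH_t(\theta)}\le\sqrt A\,D,\qquad\norm\Delta_{\bH_t(\theta')}\le\sqrt A\,D .
\end{equation}
Add and subtract $g_t(\hat\theta_t)$ in the definition of $D^2$. As $\theta,\theta'\in\cC_t$, the Cauchy--Schwarz inequality gives
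\[
D^2\le\gamma_t\norm\Delta_{\bH_t(\theta)}+\gamma_t\norm\Delta_{\bH_t(\theta')}\le2\sqrt A\,\gamma_tD.
\]
So $D\le2\sqrt A\,\gamma_t$, and \eqref{eq:compare} gives both claims. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}\label{app:pred}
Let $\rho=|x^\top(\theta-\theta_*)|$. By Lemma~\ref{lem:diam} and Cauchy--Schwarz,
\[
\rho\le2A\gamma_t\norm x_{\bH_t^{-1}(\theta)}\qquad\text{and}\qquad\rho\le2\sqrt{A\kappa}\,\gamma_t\norm x_{\bV_t^{-1}}.
\]
By \eqref{eq:sigmoid}, the prediction error is at most $L\rho\le b_{t,1}(x)$. By Taylor's formula at $x^\top\theta$, it is also at most $\dot\mu(x^\top\theta)\rho+\rho^2/16\le b_{t,2}(x,\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
For $t\le T$ let
\[
w_t=\min_{t\le n\le T}\dot\mu(x_t^\top\theta_n)\in[1/\kappa,L],\qquad\bU_t=\lambda\bI+\sum_{s<t}w_sx_sx_s^\top .
\]
By definition $\bH_t(\theta_t)\succeq\bU_t\succeq\bV_t/\kappa$, so
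\begin{equation}\label{eq:norms}
\norm{x_t}_{\bH_t^{-1}(\theta_t)}\le\norm{x_t}_{\bU_t^{-1}}\le\sqrt\kappa\,\norm{x_t}_{\bV_t^{-1}} .
\end{equation}
Let $n\ge t$ attain the minimum in $w_t$. Since $\bV_n\succeq\bV_t$ and $\gamma_t\le\gamma_n\le\gamma_T$, Lemma~\ref{lem:diam} gives
\[
\norm{\theta_t-\theta_n}_{\bV_t}\le\norm{\theta_t-\theta_*}_{\bV_t}+\norm{\theta_n-\theta_*}_{\bV_n}\le4\sqrt{A\kappa}\,\gamma_T.
\]
As $|\ddot\mu|\le1/8$, it follows that
\begin{equation}\label{eq:weights}
\dot\mu(x_t^\top\theta_t)\le w_t+\tfrac18|x_t^\top(\theta_t-\theta_n)|\le w_t+\tfrac12\sqrt{A\kappa}\,\gamma_T\norm{x_t}_{\bV_t^{-1}} .
\end{equation}
Multiplying \eqref{eq:norms} and \eqref{eq:weights},
\[
\dot\mu(x_t^\top\theta_t)\norm{x_t}_{\bH_t^{-1}(\theta_t)}\le w_t\norm{x_t}_{\bU_t^{-1}}+\tfrac12\sqrt A\,\kappa\gamma_T\norm{x_t}_{\bV_t^{-1}}^2 .
\]
Sum over $t$. By Cauchy--Schwarz and Lemma~\ref{lem:potential},
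\[
\sum_{t\le T}w_t\norm{x_t}_{\bU_t^{-1}}\le\Big(\sum_{t\le T}w_t\Big)^{1/2}P_T(L)^{1/2}\le\sqrt{LT\,P_T(L)},\qquad
\sum_{t\le T}\norm{x_t}_{\bV_t^{-1}}^2\le P_T(1/\kappa).
\]
The lemma follows. \qed

\section{Regret proofs}\label{app:regret}

We work on $E_\delta$, which has probability at least $1-\delta$ by Lemma~\ref{lem:conf}. There $\theta_*\in\cC_s$ for every $s$, so $\theta_*\in\cW_t\subseteq\Theta$. Thus $\theta_*$ is feasible in the problems that define $\theta_t^{(1)}$ and $\theta_t^{(2)}$, and its objective value is at most $\gamma_t$. Both estimators therefore lie in $\cC_t$.

\subsection{Proof of Theorem~\ref{thm:first}}
By Lemma~\ref{lem:pred}, \eqref{eq:optimism}, Cauchy--Schwarz and Lemma~\ref{lem:potential},
\[
R_T\le4L\sqrt{A\kappa}\,\gamma_T\sum_{t\le T}\norm{x_t}_{\bV_t^{-1}}\le4L\gamma_T\sqrt{A\kappa T\,P_T(1/\kappa)},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
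Let $\theta_t\in\cC_t$ be the estimator in use. By Lemma~\ref{lem:pred} and \eqref{eq:optimism}, followed by Lemmas~\ref{lem:sum} and~\ref{lem:potential},
\begin{align*}
R_T&\le4A\gamma_T\sum_{t\le T}\dot\mu(x_t^\top\theta_t)\norm{x_t}_{\bH_t^{-1}(\theta_t)}+2A\kappa\gamma_T^2\sum_{t\le T}\norm{x_t}_{\bV_t^{-1}}^2\\
&\le4A\gamma_T\sqrt{LT\,P_T(L)}+2A(\sqrt A+1)\kappa\gamma_T^2P_T(1/\kappa)=C_2\gamma_T\sqrt T+C_3\gamma_T^2\kappa .
\end{align*}
If $\lambda=d\log T$ with $T\ge2$, then $\lambda\ge L\ge1/\kappa$. Hence $P_T(1/\kappa)\le P_T(L)\le2d\log(1+T)$ and $\gamma_T=O(\sqrt{d\log T})$, which gives the stated rate. \qed

\section{A useful lemma}\label{app:useful}

The following is the standard elliptical potential lemma \citep{dani,abbasi}, written with weights.

\begin{lemma}[Elliptical potential]\label{lem:potential}
Let $\norm{x_t}\le1$ and $w_t\in[0,c]$ for $t\le T$, and let $\bU_t=\lambda\bI+\sum_{s<t}w_sx_sx_s^\top$. Then
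\[
\sum_{t\le T}w_t\norm{x_t}_{\bU_t^{-1}}^2\le P_T(c).
\]
In particular, taking $w_t=c=1/\kappa$ gives $\sum_{t\le T}\norm{x_t}_{\bV_t^{-1}}^2\le P_T(1/\kappa)$.
\end{lemma}

\begin{proof}
Let $m=\max(1,c/\lambda)$ and $z_t=w_t\norm{x_t}_{\bU_t^{-1}}^2\in[0,m]$. Then $z_t\le2m\log(1+z_t/m)\le2m\log(1+z_t)$, and $1+z_t=\det\bU_{t+1}/\det\bU_t$. The logarithms telescope, and the AM--GM inequality for the eigenvalues gives
\[
\sum_{t\le T}z_t\le2m\log\det(\bU_{T+1}/\lambda)\le2md\log\Big(1+\frac{cT}{d\lambda}\Big).\qedhere
\]
\end{proof}

\end{document}
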